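# The tail of the Lanczos spectrum and the initial state: a transition at β = 2 in the Gaussian ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact tridiagonal models of Random Matrix Theory describe the Lanczos spectrum of a Haar-random initial state. We ask how much of that description survives for other states. For the Gaussian β-ensembles of large dimension $N$, we find a sharp transition at the far end of the Krylov chain.

For $\beta\ge2$, any fixed number of final Lanczos coefficients agree, fluctuations included, for Haar-random states and for all states with a fixed positive continuous energy profile. In particular, the tail for the Thermofield Double, although determined by the spectrum, converges to independent Gaussian and chi variables. For $\beta<2$, the last diagonal coefficient of a Haar-random state differs from that of any independently chosen state on the full scale of its fluctuations.

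The unitary class is critical. There we also show that a Haar-random state occupies the last site with long-time probability asymptotic to $N^{-1}\sqrt{2/(\pi\log N)}$. Finally, for $\beta>2$ and the same profiles, we obtain the random matrix value of the combined Lanczos variance over the last $m$ sites, whenever $1\ll m\ll N$.

## 1 Introduction

The Lanczos algorithm turns a Hamiltonian and an initial state into a one-dimensional hopping problem. Balasubramanian, Magan and Wu [1] conjectured that in chaotic systems the local means and covariances of the hopping parameters are those of Random Matrix Theory (RMT). Their analytical predictions [1, 3], like the tridiagonal model of Dumitriu and Edelman [4], assume a Haar-random initial state. The noise they describe therefore has two sources: the energy levels, and the overlaps of the state with the eigenvectors.

The Thermofield Double (TFD), which is central to the study of spread complexity [2], has no noise in its overlaps. Numerically, Lanczos statistics depend visibly on the state [1, 5], and Ref. [1] asks for analytical results beyond Haar-random states. It also ties late-time saturation to the tail of the Lanczos spectrum, where the hopping amplitudes descend to zero and its continuum formulae cease to apply. This raises a basic question. Is the tail a property of the Hamiltonian, or of the state used to probe it?

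We answer this question for the Gaussian ensembles with arbitrary Dyson index $\beta$. For $\beta\ge2$, any fixed number of final coefficients for a Haar-random state are asymptotically functions of the spectrum alone, and they coincide with those for the TFD. For $\beta<2$ this fails already for the last coefficient. Thus the symplectic class forgets the state, the orthogonal class remembers it, and the unitary class sits at the threshold and forgets it.

Here is the simplest consequence. Give each eigenvalue $E_i$ of a GUE matrix with unit-variance entries a probability proportional to $\prod_{j\ne i}(E_i-E_j)^{-2}$. The mean and variance of this distribution converge in law to independent standard Gaussian and standard exponential variables.

The value $\beta=2$ has appeared in related problems. Breuer, Forrester and Smilansky [6] found that the semi-infinite Dumitriu–Edelman chain changes there from pure point to singular continuous spectrum; see also [7]. Chhaibi and Najnudel [8] identified the spectral measure of its circular analogue with Gaussian multiplicative chaos for $\beta\ge2$.

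The closest work is that of Medina-Guerra, Gornyi and Gefen [9]. For circular ensembles of dimension $D$ with random states, they proved that the long-time occupation of the last site, in units of $1/D$, tends to $(1-2/\beta)_+$. They traced the threshold to the inverse moment of the overlaps, which is also the mechanism in our Sec. 5.1. At $\beta=2$ they predicted the decay $(\pi\log D)^{-1/2}$.

Our results compare the Lanczos coefficients of different states, including the TFD, for which no exact tridiagonal model is available. They cover the critical case, where the inverse moment diverges, and yield a Hamiltonian counterpart of the prediction of [9]. The factor $\sqrt{\log N}$ is of Seneta–Heyde type, familiar from branching walks and critical chaos [10, 11]. For recent work on critical chaos in circular ensembles, see [12].

Sec. 2 reviews the Lanczos chain as seen from its far end, and Sec. 3 states the results. Sec. 4 describes eigenstates on the chain by a random walk whose drift changes sign at $\beta=2$. We treat $\beta\neq2$ in Sec. 5 and the unitary class in Sec. 6. Sec. 7 extends the comparison to $o(N)$ sites for $\beta>2$. Open questions are collected in Sec. 8.

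## 2 Random matrices and the reversed Lanczos chain

### 2.1 Initial states and the end of the chain

Let $H$ have eigenvalues with joint density proportional to
$$
\prod_{i<j}|E_i-E_j|^\beta\; e^{-\frac\beta4\sum_iE_i^2},\qquad \beta>0, \tag{1}
$$
and put $\alpha=\beta/2$. Dividing $H$ by $\sqrt N$ gives the normalization of [1]. In our units, the RMT fluctuations of each Lanczos coefficient are of order one.

A state $\psi$ enters only through its weights $w_i=|\langle E_i|\psi\rangle|^2$, which we always assume positive. We use three classes of states.

- A **Haar** state has $w_i\propto g_i$, where the $g_i$ are independent Gamma$(\alpha)$ variables, independent of $H$. For $\beta=1,2,4$ this is a uniformly random real, complex or quaternionic vector. Kramers pairs are counted once.
- A **smooth** state has $w_i\propto P(E_i/\sqrt N)$ for a fixed continuous $P:\mathbb R\to(0,\infty)$. This includes the TFD at any fixed nonzero temperature, in the normalization of [1].
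- A **regular** state has $w_i\propto P(E_i/\sqrt N)\eta_i$. Here the $\eta_i>0$ are i.i.d., independent of $H$, and have a fixed law with $\mathbb E\eta_i^{-1}<\infty$. Smooth states are regular. Haar states are regular exactly when $\beta>2$.

Let $|K_0\rangle,\dots,|K_{N-1}\rangle$ be the Krylov basis, with diagonal coefficients $a_0,\dots,a_{N-1}$ and hopping coefficients $b_1,\dots,b_{N-1}$. We count from the far end:
$$
A_k=a_{N-1-k}\quad(k\ge0),\qquad B_k=b_{N-k}\quad(k\ge1).
$$
These are the Jacobi coefficients of the *end measure* $\sum_i|\langle K_{N-1}|E_i\rangle|^2\delta_{E_i}$. Near a measure with infinite support, each of them is a continuous function of finitely many moments.

Write $\chi(z)=\prod_i(z-E_i)$. The resolvent entry between the two ends of the chain is $\prod_nb_n/\chi(z)$. Its residues give the classical reversal formula [14]
$$
|\langle K_{N-1}|E_i\rangle|^2=\frac{\prod_nb_n^2}{w_i\,\chi'(E_i)^2}.
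$$
We denote the end measure of the infinite-temperature TFD by $\nu_N=\sum_i\nu_i\delta_{E_i}$, and that of a Haar state by $\mu_N=\sum_i\mu_i\delta_{E_i}$. Then
$$
\nu_i=\frac{\chi'(E_i)^{-2}}{\sum_j\chi'(E_j)^{-2}},\qquad \mu_i=\frac{\nu_i\xi_i}{S},\qquad \xi_i=\frac1{g_i},\qquad S=\sum_i\nu_i\xi_i. \tag{2}
$$
Our strategy is to recover $\nu_N$ from its random reweighting $\mu_N$, whose law is known.

### 2.2 The tridiagonal model

For a Haar state, the coefficients are independent [4], with
$$
A_k\sim\mathcal N(0,1/\alpha),\qquad \alpha B_k^2\sim\mathrm{Gamma}(\alpha k). \tag{3}
$$
In particular, $\max_i|E_i|\le3\sqrt N$ with probability tending to one.

The laws (3) do not depend on $N$, so we realize all the finite chains as truncations of one semi-infinite chain. Its spectral measure $\mu_\infty$ at site zero has infinite support. By Carleman's criterion it is almost surely determined by its moments. These moments are polynomials in the variables (3), so they belong to every $L^p$. We write $\mu(f)=\int f\,d\mu$.

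The orthonormal polynomials satisfy
$$
B_{k+1}p_{k+1}=(E-A_k)p_k-B_kp_{k-1},\qquad p_0=1,\quad p_{-1}=0.
$$
Define
$$
Z_n(E)=\sum_{k<n}p_k(E)^2,\qquad u_k=(x_k,y_k)=\big(k^{1/4}p_k,\;k^{-1/4}B_kp_{k-1}\big).
$$
Then $\mu_i=1/Z_N(E_i)$. The probability of finding the eigenstate $|E_i\rangle$ on the last $m$ sites of the Haar chain is
$$
\ell_i(m)=\frac{Z_m(E_i)}{Z_N(E_i)},\qquad \sum_i\ell_i(m)=m.
$$

### 2.3 Changing the boundary condition

Add a real number $\theta$ to $A_{n-1}$ in the $n$-site truncation, and let $\mu_n^\theta$ be the resulting spectral measure. Its moments agree with those of $\mu_\infty$ through degree $2n-2$. Hence, almost surely, $\mu_n^{\theta_n}\to\mu_\infty$ weakly for every sequence $\theta_n$.

The atoms of $\mu_n^\theta$ lie at the energies where $u_n(E)$ has a prescribed direction, and their masses are $1/Z_n(E)$. By the Christoffel–Darboux formula, this direction turns with $E$ at speed $Z_n/|u_n|^2$. Averaging uniformly over the prescribed direction therefore gives Carmona's probability density [16]
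$$
\rho_n(E)=\frac1{\pi|u_n(E)|^2}.
$$
It has the same moments through degree $2n-2$, and also converges weakly to $\mu_\infty$.

**Lemma 1.** *Let $U$ be uniform on $[0,1]$, and let $E^\theta(U)$ be the corresponding quantile of $\mu_n^\theta$. For every atom $x$ of $\mu_n^\theta$, every $\theta'$ and every $\Lambda>0$,*
$$
\mathbb P_U\big(Z_n(E^{\theta'}(U))>\Lambda Z_n(x)\;\big|\;E^\theta(U)=x\big)\le2/\Lambda.
$$
*Moreover, every atom of $\mu_\infty$ has mass at most $2\max_i\mu_i$.*

*Proof.* Let $\sigma$ have the same moments through degree $2n-2$. At each atom $y$ of $\mu_n^{\theta'}$, the Chebyshev–Markov–Stieltjes inequalities [15] state that
$$
\mu_n^{\theta'}(-\infty,y)\le\sigma(-\infty,y)\le\sigma(-\infty,y]\le\mu_n^{\theta'}(-\infty,y].
$$
Apply them at the atoms on either side of $x$. The quantile interval of $x$ for $\sigma$ is then covered by at most two quantile intervals of $\mu_n^{\theta'}$.

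For $\sigma=\mu_n^\theta$, the interval of $x$ has length $1/Z_n(x)$. Covering intervals that are $\Lambda$ times shorter occupy at most a fraction $2/\Lambda$ of it. Taking $\sigma=\mu_\infty$, $n=N$ and $\theta'=0$ gives the last claim. ∎

## 3 Universal statistics of the Lanczos tail

Throughout, $H$ has the law (1), $\beta$ is fixed, $\psi$ is a Haar state, and $N\to\infty$.

**Theorem 1 (the transition).**

*(a) Let $\beta\ge2$, and let $\psi'$ be a regular state or another Haar state. For every fixed $k\ge0$,*
$$
A_k(\psi')-A_k(\psi)\to0,\qquad B_{k+1}(\psi')-B_{k+1}(\psi)\to0
$$
*in probability. In particular, any fixed number of final coefficients for $\psi'$ converge jointly to the independent variables (3).*

*(b) Let $\beta<2$. Let $\psi'$ be any state such that $(H,\psi')$ is independent of the variables $g_i$ defining $\psi$. Then*
$$
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\mathbb P\big(|A_0(\psi')-A_0(\psi)|\le\varepsilon\big)=0.
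$$

The proof at $\beta=2$ also determines the long-time probability $\bar p_{N-1}=\sum_iw_i\mu_i$ of the last Krylov state.

**Theorem 2 (the critical plateau).** *For $\beta=2$ and a Haar state, $N\sqrt{\log N}\,\bar p_{N-1}\to\sqrt{2/\pi}$ in probability.*

The next theorem concerns a growing part of the chain.

**Theorem 3 (the descent).** *Let $m\to\infty$ with $m/N\to0$.*

*(a) If $\beta\ge2$, then $\mathbb E\sum_i\ell_i(m)^2=o(m)$. If $\beta<2$, then $\mathbb E\sum_i\ell_i(m)^2\ge(1-\beta/2)m$.*

*(b) Let $\beta>2$ and let $\psi'$ be smooth. Let $\Phi_k$ and $\Phi_k'$ be the characteristic polynomials of the last $k\times k$ Lanczos blocks for $\psi$ and $\psi'$. With norms in $L^2(\mu_N)$, we have, in probability,*
$$
\frac1m\sum_{k<m}\min\Big\{1,\frac{\|\Phi_k'-\Phi_k\|^2}{\|\Phi_k\|^2}\Big\}\to0,
$$
$$
\frac1m\sum_{1\le k<m}\Big[A_k(\psi')^2+4\big(B_k(\psi')-\sqrt k\big)^2\Big]\to\frac4\beta.
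$$

The last limit is the RMT value of $\operatorname{Var}a_n+4\operatorname{Var}b_n$ in our units.

## 4 Eigenstates on the Krylov chain

### 4.1 A random walk in logarithmic distance

We use Prüfer variables, as in [13]. Let $\mathcal F_k$ be generated by $A_0,\dots,A_{k-1},B_1,\dots,B_k$, and write $\mathbb E_k$ for conditional expectation given $\mathcal F_k$. The symbol $\Delta$ denotes the increment from $k$ to $k+1$. Put
$$
r_k=\frac{A_k}{\sqrt k},\qquad s_k=\log\frac{B_{k+1}}{(k(k+1))^{1/4}},\qquad d_k=|r_k|+|s_k|+k^{-1/2}.
$$
The recurrence becomes $u_{k+1}=T_ku_k$, with
$$
T_k=\begin{pmatrix}e^{-s_k}&0\\0&e^{s_k}\end{pmatrix}\begin{pmatrix}E/\sqrt k-r_k&-1\\1&0\end{pmatrix},\qquad\det T_k=1. \tag{4}
$$
The variables $r_k,s_k$ are independent of each other and of $\mathcal F_k$. From (3),
$$
\mathbb Er_k=0,\quad \mathbb Er_k^2=\frac2{\beta k},\quad \mathbb Es_k=\frac1{4k}-\frac1{2\beta k}+O(k^{-2}),\quad \mathbb Es_k^2=\frac1{2\beta k}+O(k^{-2}).
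$$
Also $\mathbb E[d_k^je^{pd_k}]=O(k^{-j/2})$ for fixed $j,p$ and large $k$.

Fix $\delta\in(0,1/2]$. In this subsection $k$ exceeds a fixed constant and $|E|\le(2-\delta)\sqrt k$. Constants $c,C$ may depend on $\beta$ and $\delta$. Define $\omega_k\in(0,\pi)$ by $2\cos\omega_k=E/\sqrt k$, and set
$$
z_k=x_k-e^{-i\omega_k}y_k,\qquad \varphi_k=\arg z_k+\omega_k,
$$
$$
L_k=\log|z_k|^2-\frac{\cos2\varphi_k}{4k},\qquad X_k=L_k+\tfrac12\log k.
$$
Then $L_k=\log|u_k|^2+O((1+|E|)/\sqrt k)$. In Secs. 4 and 6, a prime on these variables refers to a second energy $E'$.

**Lemma 2.** *Let $\epsilon_k=(1+|E|+|E'|)k^{-3/2}$. For any nonzero real solutions of the recurrence, $|\Delta L_k|\le Cd_k$ and*
$$
\mathbb E_k\Delta L_k=\frac1{\beta k}+O(\epsilon_k),\qquad \mathbb E_k[\Delta L_k\Delta L_k']=\frac{2\cos2(\varphi_k-\varphi_k')}{\beta k}+O(\epsilon_k).
$$
*Moreover, $\Delta\varphi_k-\omega_{k+1}$ is bounded by $Cd_k$ and has conditional mean $O(1/k)$.*

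*Proof.* Write $z_{k+1}=e^{i\omega_k}z_ke^F$. Replacing $\omega_{k+1}$ by $\omega_k$ changes $F$ by $O(\epsilon_k)$. After this replacement, $F$ is a smooth function of $(r_k,s_k,\varphi_k,\omega_k)$ and vanishes at $r_k=s_k=0$. It is bounded by $C(|r_k|+|s_k|)$, because the noise acts by a shear and a dilation.

Drop the index $k$, and put $q=e^{-2i\varphi}$ and $\zeta=s+ir/2$. At $\omega=\pi/2$, formula (4) gives
$$
e^F=\cosh s-q\sinh s+\tfrac i2re^{-s}(1-q).
$$
Therefore
$$
F=\tfrac i2r-q\zeta+\tfrac12s^2-\tfrac i2rs(1-q)-\tfrac12\big(\tfrac i2r-q\zeta\big)^2+O(d^3).
$$
For general $\omega$, the Taylor coefficients change by $O(|E|/\sqrt k)$. This changes the first two moments by $O(\epsilon_k)$. Since $\mathbb E\zeta^2=O(k^{-2})$ and $\mathbb E|\zeta|^2=1/(\beta k)+O(k^{-2})$, we get
$$
\mathbb E_kF=\frac1{2\beta k}-\frac q{4k}+O(\epsilon_k),\qquad 4\,\mathbb E_k[\operatorname{Re}F\operatorname{Re}F']=\frac{2\cos2(\varphi_k-\varphi_k')}{\beta k}+O(\epsilon_k).
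$$
Finally, $\Delta\varphi_k=\omega_{k+1}+\operatorname{Im}F$. Hence $\cos2\varphi_{k+1}=-\cos2\varphi_k+O(d_k+|E|/\sqrt k)$, and the correction in the definition of $L_k$ cancels the term containing $q$. ∎

It follows that $\mathbb E_ke^{-\Delta L_k}=1+O(\epsilon_k)$. For fixed $E$, let $\mathbb Q$ be the law obtained by weighting each step by $e^{-\Delta L_j}/\mathbb E_je^{-\Delta L_j}$. For bounded or nonnegative $\mathcal F_n$-measurable $Y$,
$$
\mathbb E_k[Y\rho_n]=\rho_k\,\mathbb E_k^{\mathbb Q}\big[Ye^{O((1+|E|)/\sqrt k)}\big], \tag{5}
$$
with a deterministic bound on the error. The moment bounds on $d_j$ persist under $\mathbb Q$, and
$$
\mathbb E_j^{\mathbb Q}\Delta X_j=\Big(\frac12-\frac1\beta\Big)\frac1j+O(\epsilon_j),\qquad \mathbb E_j^{\mathbb Q}(\Delta X_j)^2=\frac2{\beta j}+O(\epsilon_j). \tag{6}
$$

When $d_j\le1$, formula (4) gives $x_j^2+x_{j+1}^2\ge c|u_j|^2$. Since $p_j^2=x_j^2/\sqrt j$,
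$$
c\sum_{k\le j<n-1}\mathbf 1_{d_j\le1}\frac{e^{X_j}}j\;\le\; Z_n-Z_k\;\le\; C\sum_{k\le j<n}\frac{e^{X_j}}j. \tag{7}
$$
The excluded event $d_j>1$ has conditional $\mathbb Q$-probability $O(j^{-2})$.

By (6) and the martingale functional central limit theorem [18, Theorem 7.1.4], the martingale part of $X_j-X_k$ scales to Brownian motion in the time $\log(j/k)$. For $\beta\ge2$ the accumulated drift is nonnegative up to a bounded error. Brownian motion almost surely stays above some positive level on some time interval. Thus (7) implies
$$
Z_ne^{-X_k}\to\infty\quad\text{in }\mathbb Q\text{-probability as }n/k\to\infty\qquad(\beta\ge2). \tag{8}
$$
This is uniform in the allowed $k$, $E$ and initial conditions, because the argument applies along any sequence of them.

We also need control of the final half of a chain. Write $\bar n=\lfloor n/2\rfloor$, and for $|E|\le\sqrt n$ put
$$
\Gamma_n=\max_{\bar n\le j\le n}\|T_{j-1}\cdots T_{\bar n}\|.
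$$
Lemma 2 gives $\mathbb E_je^{p\Delta L_j}\le1+C_p/j$. The maximal inequality for nonnegative supermartingales, applied to two basis solutions, then bounds every fixed moment of $\Gamma_n$ for large $n$. Also $\|T_j\|\le\Gamma_n^2$ in this range, so (4) gives $|u_j|^2\le C\Gamma_n^8(x_j^2+x_{j+1}^2)$. Consequently
$$
\mathbb E\Gamma_n^p\le C_p,\qquad Z_n-Z_{\bar n}\ge c\sqrt n\,|u_{\bar n}|^2\,\Gamma_n^{-10}. \tag{9}
$$

### 4.2 From fixed energies to eigenvalues

The next estimate uses Wegner's averaging argument [17].

**Lemma 3.** *Let $F(E)\ge0$ be an $\mathcal F_{\bar N}$-measurable random function vanishing for $|E|>\sqrt N$. For large $N$,*
$$
\mathbb E\int F\,d\mu_N\le C\,\mathbb E\int F\rho_{\bar N}\,dE.
$$

*Proof.* Put $n=\bar N$ and $v=(N-n)^{-1/2}\sum_{n\le k<N}A_k$. This variable has a fixed Gaussian density $\gamma$. It is independent of the centered entries of that block and of all other entries. Varying $v$ moves each eigenvalue at the positive speed $(N-n)^{-1/2}(Z_N-Z_n)/Z_N$. Changing variables gives
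$$
\int\gamma(v)\,\mu_N(F)\,dv=\int dE\,F(E)\sum_{v:\,p_N(E;v)=0}\frac{\gamma(v)\sqrt{N-n}}{Z_N-Z_n}.
$$
By (9), the inner sum is at most $C\rho_n(E)\sum_vG(v)$, where $G=\gamma\Gamma_N^{10}$.

At fixed $E$, the angle $\vartheta$ of $u_N$ is monotone in $v$, with
$$
|\partial_v\vartheta|=\frac{Z_N-Z_n}{\sqrt{N-n}\,|u_N|^2}\le C\Gamma_N^4.
$$
It changes by $\pi$ between consecutive zeros. Since $\|T_j^{-1}\partial_vT_j\|\le C/N$, we also have $|\partial_v\log\Gamma_N|\le C\Gamma_N^2$.

Bound $G$ at each zero by its infimum plus its total variation on the interval up to the next zero. After the last zero the infimum is $0$. This yields
$$
\sum_vG(v)\le\int\big(G|\partial_v\vartheta|/\pi+|\partial_vG|\big)\,dv\le C\int\gamma(v)(1+|v|)\Gamma_N^{14}\,dv.
$$
The last expression is independent of $\mathcal F_n$ and has bounded expectation by (9). ∎

### 4.3 Localization at the end of the chain

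**Lemma 4.** *For $\beta\ge2$, $\mathbb E\sum_i\mu_i^2\to0$, and $\mu_\infty$ almost surely has no atoms.*

*Proof.* We have $\sum_i\mu_i^2\le\int Z_{\bar N}^{-1}d\mu_N$ and $Z_{\bar N}\ge1$. Energies $|E|>R$ contribute $O(R^{-2})$ in expectation. For a large fixed $k$, Lemma 3 and (5) bound the rest by
$$
C\,\mathbb E\int_{-R}^R\rho_k\,\mathbb E_k^{\mathbb Q}[Z_{\bar N}^{-1}]\,dE.
$$
This tends to zero by (8) and dominated convergence. Let $R\to\infty$. The second claim follows from Lemma 1. ∎

*Proof of Theorem 3(a).* Suppose first that $\beta\ge2$, and write
$$
\sum_i\ell_i(m)^2=\sum_{k<m}\int\frac{Z_m}{Z_N}\,p_k^2\,d\mu_N.
$$
We discard three sets of pairs $(k,E)$.

- Pairs with $k<\delta m$ contribute at most $\delta m+1$.
- Pairs with $p_k^2<\delta Z_m/m$ contribute at most $\delta\int Z_m\,d\mu_N=\delta m$.
- Remaining pairs with $|E|>(2-\delta)\sqrt k$ contribute at most $(C\sqrt\delta+o(1))m$ in expectation, with $C$ absolute. Indeed, $p_k^2\mu_N$ is the spectral measure at site $k$. By (3), after division of $E$ by $\sqrt k$, its moments converge to those of the arcsine law on $[-2,2]$.

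For all other pairs, $Z_m\le\delta^{-2}kp_k^2\le C_\delta e^{X_k}$. Apply Lemma 3 and (5), and use $p_k^2\rho_k\le1/(\pi\sqrt k)$. The expected contribution of each $k$ is at most
$$
C_\delta\sup\mathbb E_k^{\mathbb Q}\min\{1,\,C_\delta e^{X_k}/Z_{\bar N}\},
$$
where the supremum is over the allowed energies and initial conditions. This tends to zero uniformly by (8). Now let $\delta\to0$.

For the lower bound, vary one $g_i$ while fixing $H$ and the other weights. This is a rank-one change in the Gram matrix of polynomials of degree less than $m$. Hence $\ell_i=\kappa/(g_i+\kappa)$, with $\kappa$ independent of $g_i$. The Gamma integration-by-parts formula $\mathbb E[(g-\alpha)f(g)]=\mathbb E[gf'(g)]$ gives
$$
\mathbb E\sum_i\ell_i^2=(1-\alpha)m+\mathbb E\sum_ig_i\ell_i\ge(1-\alpha)m.\qquad∎
$$

## 5 The two sides of the transition

### 5.1 Loss of memory for β > 2

**Lemma 5.** *Suppose that $\max_i\nu_i\to0$ in probability and that $\nu_N(E^{2j})$ is tight for each $j$. Then every moment of the end measure of a regular state differs from that of $\nu_N$ by $o(1)$ in probability.*

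*Proof.* For each polynomial $f$,
$$
\sum_i\nu_if(E_i)\big(\eta_i^{-1}-\mathbb E\eta_i^{-1}\big)\to0
$$
in probability. To see this, truncate $\eta_i^{-1}$ at a fixed level and restrict to $|E_i|\le R$. The resulting centered sum has conditional variance $O(\max_i\nu_i)$. The discarded parts have small conditional $L^1$ norm, by integrability and tightness.

The factors $1/P(E_i/\sqrt N)$ are uniformly bounded when $\max_i|E_i|\le3\sqrt N$. They converge to $1/P(0)$ uniformly for $|E_i|\le R$. They may therefore be replaced by this constant, which cancels on normalization. ∎

*Proof of Theorem 1(a) for $\beta>2$.* Here $\mathbb E\xi_i<\infty$, so $S$ is tight. Let $i$ maximize $\nu_i$. This index depends only on $H$, so $g_i$ is tight. By Lemma 4, $\nu_i=\mu_ig_iS\to0$. Next,
$$
\nu_N(E^{2j})=\frac{\sum_i\nu_iE_i^{2j}}{\sum_i\nu_iE_i^{2j}\xi_i}\;S\;\mu_N(E^{2j}).
$$
By Jensen's inequality, the first factor has conditional mean at most $\mathbb Eg_i=\alpha$. Thus the moments of $\nu_N$ are tight.

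Lemma 5 now applies to both $\psi$ and $\psi'$. The moments of both end measures converge to those of $\mu_\infty$, and so do their Jacobi coefficients. ∎

### 5.2 Persistence of memory for β < 2

**Lemma 6.** *Let $\alpha<1$, and let $Y=\sum_ic_i\xi_i$ be a finite sum with deterministic $c_i\ge0$, not all zero. Then $\mathbb P(|\log Y-x|\le\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $x$ and in the coefficients.*

*Proof.* Normalize $\sum_ic_i^\alpha=1$. Since $\mathbb P(\xi_i>y)\asymp y^{-\alpha}$ for $y\ge1$,
$$
\mathbb P(Y>\Lambda)\le\sum_i\mathbb E\min\{1,c_i\xi_i/\Lambda\}\le C\Lambda^{-\alpha}.
$$
Also, $\mathbb P(\max_ic_i\xi_i<y)\to0$ uniformly as $y\to0$. If some $c_i>\sqrt y$, this probability is at most $\mathbb P(\xi_1<\sqrt y)$. Otherwise, $\sum_i\mathbb P(c_i\xi_i\ge y)\ge cy^{-\alpha/2}$, and independence applies. Hence some term carries a fraction at least $\delta$ of $Y$, with probability tending uniformly to one as $\delta\to0$.

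Fix $i$ and all the other terms. The share $c_i\xi_i/Y$ equals $\partial\log Y/\partial\log\xi_i$ and increases with $\xi_i$. The two conditions $c_i\xi_i\ge\delta Y$ and $|\log Y-x|\le\varepsilon$ therefore confine $\log\xi_i$ to an interval of length at most $2\varepsilon/\delta$.

The density of $\log\xi_i$ at $u$ is proportional to $e^{-\alpha u-e^{-u}}$, so it is at most $\alpha\,\mathbb P(\log\xi_i>u)$. The probability of both conditions is thus at most $(2\alpha\varepsilon/\delta)\,\mathbb P(c_i\xi_i\ge\delta Y)$. Summing over $i$ gives at most $2\alpha\varepsilon/\delta^2$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

*Proof of Theorem 1(b).* Condition on $(H,\psi')$ and put $y=A_0(\psi')$. The sums $S_\pm=\sum_i\nu_i(E_i-y)_\pm\xi_i$ are independent, and
$$
A_0(\psi)-y=\frac{S_+-S_-}{S},\qquad \frac{S_++S_-}{S}\ge D_N:=\inf_x\int|E-x|\,d\mu_N.
$$
Since $\mu_\infty$ is not a point mass, $\liminf_ND_N>0$ almost surely.

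If $|A_0(\psi)-y|\le\varepsilon$ and $D_N\ge\sqrt\varepsilon$, then $|S_+-S_-|\le\sqrt\varepsilon\,(S_++S_-)$. For small $\varepsilon$, both sums must then be nonzero, with logarithms differing by $O(\sqrt\varepsilon)$. Condition on $S_-$ and apply Lemma 6. ∎

## 6 The unitary class

Set $\beta=2$, $t=\log N$, and $\Psi(u)=\mathbb P(|\mathcal N(0,1)|\le u)$. Now $\mathbb E\xi_i=\infty$, so the argument of Sec. 5.1 fails. We instead read off $\nu_N$ from the way $\mu_N$ distributes its mass among atoms of different sizes. This requires a limit law for typical atoms and a sharp bound for unusually large ones.

### 6.1 Typical atoms

**Proposition 7.** *For continuous, compactly supported $f$ and $u>0$,*
$$
\int f\,\mathbf 1_{\log Z_N\le u\sqrt t}\;d\mu_N\to\Psi(u)\,\mu_\infty(f)\quad\text{in probability}.
$$

*Proof.* Let $\Theta$ be bounded and Lipschitz, with $\mathbb E\Theta(|\mathcal N(0,1)|)=0$. Put $G(E)=\Theta(t^{-1/2}\log Z_N(E))$. It suffices to prove $\mu_N(fG)\to0$ for all such $\Theta$. We first show that $\int fG\rho_N\to0$ in $L^2$.

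Fix $E,E'\in\operatorname{supp}f$ with $|E-E'|\ge\delta$, and put
$$
D_j=\varphi_j-\varphi_j',\qquad R_j=\frac{\sin2D_j}{(E-E')\sqrt j}.
$$
We have $\omega_j-\omega_j'=-(E-E')/(2\sqrt j)+O(j^{-3/2})$. Lemma 2 gives
$$
\mathbb E_j\Delta R_j=-\frac{\cos2D_j}{j}+O(j^{-3/2}),\qquad|\Delta R_j|\le\frac{Cd_j}{\sqrt j}. \tag{10}
$$
Consequently, $W_j=\exp(-L_j-L_j'+R_j)$ satisfies $\mathbb E_j[W_{j+1}/W_j]=1+O(j^{-3/2})$.

Starting at a large fixed $k$, weight each step by this ratio, normalized, and call the resulting law $\mathbb Q_2$. Equation (10) remains valid under $\mathbb Q_2$. Up to errors $O(j^{-3/2})$, the increments of $X_j$ and $X_j'$ have

- conditional means $-\cos(2D_j)/j$;
- conditional variances $1/j$;
- conditional covariance $\cos(2D_j)/j$.

By (10), the partial sums of $\cos(2D_j)/j$ equal a bounded term plus an $L^2$-bounded martingale. Their supremum is therefore tight.

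The martingale functional central limit theorem now shows that $X/\sqrt t$ and $X'/\sqrt t$ converge, in the time $\log j/t$, to independent standard Brownian motions. By (7) and continuity of the limiting paths, $\log Z_N(E)/\sqrt t$ and $\log Z_N(E')/\sqrt t$ converge to their maxima on $[0,1]$. These maxima are independent copies of $|\mathcal N(0,1)|$. Undoing the change of measure gives
$$
\limsup_N\big|\mathbb E_k[G(E)G(E')\rho_N(E)\rho_N(E')]\big|\le C_\delta k^{-1/2}\rho_k(E)\rho_k(E').
$$

For all $N$, the conditional expectation on the left is bounded by $C_\delta\rho_k(E)\rho_k(E')$. We may therefore integrate, take expectations, and then let $k\to\infty$. The region $|E-E'|\ge\delta$ contributes nothing to the limiting second moment. The other region contributes at most
$$
C\,\mathbb E\,(\mu_\infty\otimes\mu_\infty)(|E-E'|\le\delta),
$$
with $C$ independent of $\delta$. This vanishes as $\delta\to0$, by Lemma 4.

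To pass to $\mu_N$, couple $\mu_N^0$ and $\mu_N^\theta$ by their quantiles. By Lemma 1, the two values of $\log Z_N$ differ by more than $\log t$ with probability at most $4/t$. Along any sequence $\theta_N$, both quantiles converge almost everywhere to that of $\mu_\infty$. Hence $\sup_\theta|\mu_N^\theta(fG)-\mu_N(fG)|\to0$ almost surely. Since $\rho_N$ is an average of the $\mu_N^\theta$, the proposition follows. ∎

### 6.2 Large atoms

**Lemma 8.** *For each $\varepsilon>0$ there are constants $k_\varepsilon,C_\varepsilon$ such that, for $k_\varepsilon\le k\le n/4$, $|E|\le k^{1/4}$ and every real $l$,*
$$
\mathbb E_k\big[\rho_n\exp(-e^{-l}Z_n)\big]\le(1+\varepsilon)\sqrt{\frac2\pi}\;\rho_k\;\frac{C_\varepsilon+(l-X_k)_+}{\sqrt{\log(n/2k)}}.
$$

*Proof.* We construct a supersolution for the walk killed at a rate proportional to $e^{X-l}$. By (7) and (9), for a sufficiently small fixed $c_0>0$,
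$$
e^{-l}Z_n\ge\sum_{k\le j<\bar n}\kappa_j+c_0e^{X_{\bar n}-l}\Gamma_n^{-10},\qquad \kappa_j=c_0\mathbf 1_{d_j\le1}\frac{e^{X_j-l}}j. \tag{11}
$$
For a large constant $\Lambda$, define
$$
h(x)=\log(1+e^{\Lambda-x}),\qquad \tau_*=1+\log\bar n,\qquad V(\tau,x)=\Psi(y),\quad y=\frac{h(x)}{\sqrt{\tau_*-\tau}}.
$$
We use this function only for $\tau\le\tau_*-1$.

The first three derivatives of $h$ are bounded by $\min\{1,h\}$. The derivatives of $\Psi$ have Gaussian decay. It follows that all partial derivatives of $V$ through order three are bounded by $CV$, uniformly in $\Lambda$.

We have $\Psi''=-y\Psi'$ and $y\Psi'\le\Psi$. Also $1-h'^2\le2e^{x-\Lambda}$ and $h''/h\le e^{x-\Lambda}$. Therefore
$$
\Big(\partial_\tau+\frac12\partial_x^2\Big)V=\frac{y\Psi'(y)}2\Big[\frac{1-h'^2}{\tau_*-\tau}+\frac{h''}h\Big]\le\frac32e^{x-\Lambda}V.
$$

Put $V_j=V(\log j,X_j-l)$. Taylor's formula and (6) give
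$$
\mathbb E_j^{\mathbb Q}V_{j+1}\le V_j\Big(1+\frac{3e^{X_j-l-\Lambda}}{2j}+Cj^{-5/4}\Big).
$$
The event $d_j>1$ contributes at most $Cj^{-2}V_j$. If $\frac32e^{-\Lambda}\le c_0$, we conclude that
$$
\mathbb E_j^{\mathbb Q}[e^{-\kappa_j}V_{j+1}]\le(1+Cj^{-5/4})V_j. \tag{12}
$$

It remains to handle the last term in (11). On the steps from $\bar n$ to $n$, the density of $\mathbb Q$ is at most $C\Gamma_n^2$. Using $e^{-a}\le1/a$ and (9),
$$
\mathbb E_{\bar n}^{\mathbb Q}\exp(-c_0e^x\Gamma_n^{-10})\le\min\{1,Ce^{-x}\}\le(1+\varepsilon)\Psi(h(x))
$$
for all $x$, once $\Lambda$ is large. For $x\le\Lambda/2$, the second inequality holds because $h(x)\ge\Lambda/2$. For $x>\Lambda/2$, it follows from $\Psi(h(x))\ge c\min\{1,e^{\Lambda-x}\}$.

Take $x=X_{\bar n}-l$, iterate (12), and apply (5). The expectation in the lemma is at most $(1+\varepsilon)(1+Ck^{-1/4})\rho_kV_k$. Finally, use $\Psi(y)\le\sqrt{2/\pi}\,y$ and $h(x)\le1+\Lambda+(-x)_+$, and rename $\varepsilon$. ∎

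**Proposition 9.** *If $l=l_N\to\infty$, then for each fixed $j$,*
$$
\mathbb E\,\mu_N(Z_N\le e^l)\le\Big(\sqrt{\frac2\pi}+o(1)\Big)\frac l{\sqrt t},\qquad \mathbb E\int E^{2j}\mathbf 1_{Z_N\le e^l}\,d\mu_N\le\frac{C_jl}{\sqrt t}.
$$

*Proof.* We first prove the corresponding bounds for the measure $\rho_n\exp(-e^{-l}Z_n)\,dE$, with $n=N$ or $n=\bar N$. Energies $|E|>t$ contribute $O(t^{-2})$ to all the expectations involved, by the moment bounds of Sec. 2.

Fix a large integer $R_0$. On $|E|\le R_0$, apply Lemma 8 with $k=R_0^4$. On each shell $R/2<|E|\le R$, where $R=2R_0,4R_0,\ldots$ and $R\le2t$, apply it with $k=R^4$. In every case $\log(n/2k)=(1+o(1))t$.

Bounding each transfer matrix by its norm gives
$$
\Big\|\sup_{|E|\le R}(-X_k)_+\Big\|_{L^2}\le Ck^2.
$$
Since $\rho_k$ shares its first $2k-2$ moments with $\mu_\infty$, we also have $\|\rho_k(|E|>R/2)\|_{L^2}\le C_pR^{-p}$ for every $p$. By Cauchy–Schwarz, the shells together contribute at most $C_j(l+C_\varepsilon)/(R_0\sqrt t)$, even with the weight $E^{2j}$.

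Without the weight, the central interval contributes at most
$$
(1+\varepsilon+o(1))\sqrt{2/\pi}\;\frac{l+O(1)}{\sqrt t}.
$$
Keeping $R_0$ fixed gives the weighted bound. Letting $R_0\to\infty$ and $\varepsilon\to0$ after $N\to\infty$ gives the sharp unweighted bound.

For the weighted bound on $\mu_N$, use Lemma 3 and $\mathbf 1_{Z_N\le e^l}\le\exp(1-e^{-l}Z_{\bar N})$. For the sharp bound, Lemma 1 gives
$$
(1-2/l)\,\mu_N(Z_N\le e^l)\le\rho_N(Z_N\le le^l)\le e^{1/l}\int\rho_N\exp(-l^{-2}e^{-l}Z_N)\,dE.
$$
Apply the preceding estimate with $l+2\log l$ in place of $l$. ∎

### 6.3 Removing the randomness of the state

*Proof of Theorem 1(a) for $\beta=2$, and of Theorem 2.* Let $M$ be the conditional median of $S$ given $H$.

*Concentration.* Removing the $i$th term from $S$ changes $\arctan\log(S/M)$ by at most $C\mu_i$. The Efron–Stein inequality [19] therefore bounds its conditional variance by $C\,\mathbb E[\sum_i\mu_i^2\mid H]$. Its conditional median is zero, so Lemma 4 gives $S/M\to1$ in probability.

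Put $\tilde\nu=\nu_N/M$ and $Y_i=\tilde\nu_i\xi_i=\mu_iS/M$. Then $\max_iY_i\to0$. Since $\tilde\nu_i=Y_ig_i$ and the maximizing index depends only on $H$, also $\max_i\tilde\nu_i\to0$. The $g_i$ are exponential, so for $0<a<b$,
$$
e^{-\tilde\nu_i/a}\,\tilde\nu_i\log\frac ba\;\le\;\mathbb E\big[Y_i\mathbf 1_{a\le Y_i\le b}\mid H\big]\;\le\;\tilde\nu_i\log\frac ba. \tag{13}
$$

*Lower bound.* Choose $\varepsilon_N\to0$ slowly enough that $\max_iY_i\le\varepsilon_N$ with probability tending to one. For continuous, compactly supported $f\ge0$, consider
$$
\mathcal Y=\sum_if(E_i)\,Y_i\,\mathbf 1\{\tfrac12e^{-u\sqrt t}\le Y_i\le\varepsilon_N\}.
$$
Proposition 7 gives $\mathcal Y\ge\Psi(u)\mu_\infty(f)-o(1)$ in probability.

By (13), the conditional mean of $\mathcal Y$ is at most $(u\sqrt t+1)\tilde\nu(f)$. Its conditional variance is at most $\varepsilon_N\|f\|_\infty$ times its conditional mean. Chebyshev's inequality gives $\mathcal Y\le(1+o(1))u\sqrt t\,\tilde\nu(f)+o(1)$ in probability. Letting $u\downarrow0$ after $N\to\infty$, we obtain
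$$
\sqrt t\,\tilde\nu(f)\ge\sqrt{2/\pi}\,\mu_\infty(f)-o(1)\quad\text{in probability}. \tag{14}
$$

*Upper bound.* Choose $l\to\infty$ and then $\varepsilon\to0$ so slowly that $\log(1/\varepsilon)=o(l)$ and the event
$$
\mathcal G=\Big\{\max_i\tilde\nu_i\le e^{-2l},\quad\mathbb P\big(S>(1+\varepsilon)M\mid H\big)\le\varepsilon\Big\}
$$
has probability tending to one. This event depends only on $H$.

Given $H\in\mathcal G$, the event $S-\nu_i\xi_i\le(1+\varepsilon)M$ is independent of $\xi_i$ and has probability at least $1-\varepsilon$. If it holds and $2e^{-l}\le Y_i\le\varepsilon$, then
$$
\frac1{Z_N(E_i)}=\mu_i\ge\frac{Y_i}{1+2\varepsilon}\ge e^{-l}.
$$
Thus (13) gives, on $\mathcal G$ and for every $f\ge0$,
$$
\mathbb E\Big[\int f\,\mathbf 1_{Z_N\le e^l}\,d\mu_N\;\Big|\;H\Big]\ge(1-o(1))\,l\,\tilde\nu(f).
$$
Proposition 9 now yields
$$
\mathbb E\big[\mathbf 1_{\mathcal G}\sqrt t/M\big]\le\sqrt{2/\pi}+o(1),\qquad \mathbb E\big[\mathbf 1_{\mathcal G}\sqrt t\,\tilde\nu(E^{2j})\big]\le C_j. \tag{15}
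$$

*Conclusion.* Letting $f\uparrow1$ in (14) gives $\sqrt t/M\ge\sqrt{2/\pi}-o(1)$ in probability. The matching bound on the mean in (15) forces
$$
\sqrt t/M\to\sqrt{2/\pi}\quad\text{in probability}.
$$
By (2), $\bar p_{N-1}=1/(S\sum_ig_i)$. Since $S/M\to1$ and $N^{-1}\sum_ig_i\to1$, Theorem 2 follows.

Equation (14) now reads $\nu_N(f)\ge\mu_\infty(f)-o(1)$. Both measures have mass one, so $\nu_N\to\mu_\infty$ weakly in probability. By (15), all moments of $\nu_N$ are tight, so they converge as well. As $\mu_\infty$ has no atoms, $\max_i\nu_i\to0$.

The tail of any Haar state therefore agrees with that of the infinite-temperature TFD. Lemma 5 extends the agreement to every regular state. ∎

## 7 The variance along the descent

*Proof of Theorem 3(b).* We compare the two states through their Gram matrices. Normalize $P(0)=1$, write $P_i=P(E_i/\sqrt N)$, and work on the event $\max_i|E_i|\le3\sqrt N$. There the $P_i$ are bounded above and below. In this section primes refer to $\psi'$.

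Up to normalization, the two end measures are
$$
\sigma'=\sum_i\frac{\nu_i}{P_i}\delta_{E_i},\qquad\sigma=\sum_iR_i\frac{\nu_i}{P_i}\delta_{E_i},\qquad R_i=P_i\bar\xi_i,\quad\bar\xi_i=\frac{\xi_i}{\mathbb E\xi_i}.
$$
Let $q_0,\dots,q_{m-1}$ be the orthonormal polynomials of $\sigma'$, and put
$$
v_i=\sqrt{\nu_i/P_i}\,\big(q_k(E_i)\big)_{k<m},\qquad\lambda_i=|v_i|^2,\qquad G=\sum_iR_iv_iv_i^T.
$$
The vectors $v_i$ depend only on $H$, and $\sum_iv_iv_i^T=I$.

*The Gram matrices are close.* With $\hat v_i=v_i/|v_i|$,
$$
\ell_i(m)=R_iv_i^TG^{-1}v_i\ge\frac{R_i\lambda_i}{\hat v_i^TG\hat v_i}.
$$
By Cauchy–Schwarz,
$$
\mathbb E[\ell_i(m)\mid H]\ge\lambda_i\frac{\mathbb E[\sqrt{R_i}\mid H]^2}{\mathbb E[\hat v_i^TG\hat v_i\mid H]}\ge c\lambda_i.
$$
Theorem 3(a) thus gives $\mathbb E\sum_i\lambda_i^2=o(m)$. The arcsine limit used in its proof also gives $\mathbb E\sum_{|E_i|>3\sqrt m}\lambda_i=o(m)$. Since $m/N\to0$, it follows that $\mathbb E\sum_i|P_i-1|\lambda_i=o(m)$.

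Truncate $\bar\xi_i$ at $\Lambda$, and estimate the centered truncated sum in Hilbert–Schmidt norm. For the trace norm this yields
$$
\mathbb E\|G-I\|_1\le\Lambda\Big(m\,\mathbb E\sum_i\lambda_i^2\Big)^{1/2}+2m\,\mathbb E(\bar\xi_1-\Lambda)_++o(m).
$$
Letting $\Lambda\to\infty$ after $N\to\infty$ shows that the left side is $o(m)$.

The matrix $G$ is a compression of $\operatorname{diag}(R_i)$. Hence $\operatorname{Tr}G^{-1}\le\sum_i\lambda_i/R_i$, which has mean $O(m)$. Let $\mathcal I(x)=x-1-\log x$. For every $\varepsilon>0$ we have $\mathcal I(x)\le C_\varepsilon|x-1|+\varepsilon/x$, so
$$
\mathbb E\operatorname{Tr}\mathcal I(G)=o(m). \tag{16}
$$

*The polynomials are close.* The polynomials $\Phi_k$ and $\Phi_k'$ are monic and orthogonal for $\sigma$ and $\sigma'$. Let $h_k$ and $h_k'$ be their respective squared norms, and put $e_k=\|\Phi_k'-\Phi_k\|_\sigma/\|\Phi_k\|_\sigma$. Orthogonality gives
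$$
G_{kk}=\frac{h_k}{h_k'}(1+e_k^2),\qquad\det G=\prod_{k<m}\frac{h_k}{h_k'}.
$$
Therefore
$$
\operatorname{Tr}\mathcal I(G)=\sum_{k<m}\Big[\mathcal I\Big(\frac{h_k}{h_k'}\Big)+\frac{h_k}{h_k'}e_k^2\Big].
$$
By (16), in probability,
$$
\sum_{k<m}\min\{1,e_k^2\}=o(m),\qquad\sum_{k<m}\Big|\log\frac{h_k}{h_k'}\Big|=o(m). \tag{17}
$$
This proves the first assertion.

*The variances agree.* Let $J_j$ be the last $j\times j$ Lanczos block, and define the increasing sequence
$$
\mathcal S_j=\frac12\sum_{k<j}A_k^2+\sum_{1\le k<j}k\,\mathcal I(B_k^2/k).
$$
Since $B_k^2=h_k/h_{k-1}$, summation by parts gives
$$
\mathcal S_j=\tfrac12\operatorname{Tr}J_j^2-j\log h_{j-1}+\sum_{k<j}\log h_k+\text{const}(j). \tag{18}
$$
The same formula holds for $\psi'$.

Expand $\Phi_j'=\Phi_j+c_1\Phi_{j-1}+c_2\Phi_{j-2}+\cdots$. Orthogonality gives $|c_1|\le e_jB_j$ and $|c_2|\le e_jB_jB_{j-1}$. Comparing the leading coefficients,
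$$
\operatorname{Tr}J_j'^2-\operatorname{Tr}J_j^2=c_1^2-2c_1A_{j-1}-2c_2.
$$
By (3), $\max_{j\le2m}(|A_j|+B_j)=O(\sqrt m)$ with probability tending to one. Apply (17) with $2m$ in place of $m$. Equation (18) then shows that $\mathcal S_j'-\mathcal S_j=o(m)$ for all but $o(m)$ indices $j<2m$.

The law of large numbers for (3) gives $\mathcal S_j=2j/\beta+o(m)$ uniformly in this range. Since $\mathcal S_j'$ is increasing, it follows that
$$
\mathcal S_j'=2j/\beta+o(m)\qquad\text{uniformly for }j\le m,
$$
in probability.

In particular, each individual summand is $o(m)$. For fixed $\delta>0$, this forces $B_k'^2/k\to1$ uniformly on $\delta m\le k<m$. On that range,
$$
k\,\mathcal I(B_k'^2/k)=(2+o(1))(B_k'-\sqrt k)^2.
$$
The indices $k<\delta m$ contribute only $O(\delta m)$, because $(B_k'-\sqrt k)^2\le k\,\mathcal I(B_k'^2/k)$ always. Letting $\delta\to0$ proves the second assertion. ∎

## 8 Discussion

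In the Gaussian ensembles with $\beta\ge2$, the final Lanczos coefficients of a Haar-random state are asymptotically determined by the energy levels. A single spectrum gives the same values for Haar-random states and for the TFD. For $\beta<2$, small overlaps of a Haar-random state continue to affect the last coefficient. The two regimes also differ in the localization of eigenstates near the end of the chain, on every scale $1\ll m\ll N$.

Away from the critical point, the arguments use little of the Gaussian structure. Consider any sequence of Hamiltonians with simple spectrum whose Haar tail, after a change of energy origin and units, converges in law to (3). This is a distributional version, at the tail, of the conjecture in [1]. The end measures and their moments then converge in law to those of $\mu_\infty$, which is all that Sec. 5 requires. Theorem 1(b) therefore holds for such systems, as does Theorem 1(a) for $\beta>2$ and $P\equiv1$. The proof at $\beta=2$ uses the tridiagonal model at all scales and does not transfer in this way.

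Several questions remain open. We have not proved Theorem 3(b) at $\beta=2$. For growing $m$ it compares characteristic polynomials and combined variances, and it does not establish agreement of individual coefficients. For $\beta<2$ we have shown that the TFD and Haar tails differ for a given Hamiltonian, but we have not identified the law of the TFD tail. The analogy with multiplicative chaos suggests that it is controlled by the few smallest values of $|\chi'(E_i)|$. Establishing this would complete the description for the orthogonal class.

## References

[1] V. Balasubramanian, J. M. Magan and Q. Wu, *Quantum chaos, integrability, and late times in the Krylov basis*, Phys. Rev. E 111 (2025) 014218, arXiv:2312.03848.

[2] V. Balasubramanian, P. Caputa, J. M. Magan and Q. Wu, *Quantum chaos and the complexity of spread of states*, Phys. Rev. D 106 (2022) 046007.

[3] V. Balasubramanian, J. M. Magan and Q. Wu, *A tale of two Hungarians: Tridiagonalizing random matrices*, arXiv:2208.08452.

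[4] I. Dumitriu and A. Edelman, *Matrix models for beta ensembles*, J. Math. Phys. 43 (2002) 5830.

[5] G. F. Scialchi, A. J. Roncaglia and D. A. Wisniacki, *Integrability to chaos transition through Krylov approach for state evolution*, arXiv:2309.13427.

[6] J. Breuer, P. J. Forrester and U. Smilansky, *Random discrete Schrödinger operators from Random Matrix Theory*, arXiv:math-ph/0507036.

[7] B. Virág, *Operator limits of random matrices*, arXiv:1804.06953.

[8] R. Chhaibi and J. Najnudel, *On the circle, Gaussian multiplicative chaos and beta ensembles match exactly*, arXiv:1904.00578.

[9] E. Medina-Guerra, I. V. Gornyi and Y. Gefen, *What a chaotic Floquet system remembers: Universal Krylov spread and an endpoint transition*, arXiv:2611.37895.

[10] E. Aïdékon and Z. Shi, *The Seneta–Heyde scaling for the branching random walk*, Ann. Probab. 42 (2014) 959.

[11] B. Duplantier, R. Rhodes, S. Sheffield and V. Vargas, *Renormalization of critical Gaussian multiplicative chaos and KPZ relation*, Commun. Math. Phys. 330 (2014) 283.

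[12] G. Lambert, J. Najnudel, E. Paquette and O. Zeitouni, *The mass of the critical CβE chaos*, arXiv:2611.38764.

[13] A. Kiselev, Y. Last and B. Simon, *Modified Prüfer and EFGP transforms and the spectral analysis of one-dimensional Schrödinger operators*, Commun. Math. Phys. 194 (1998) 1.

[14] C. de Boor and E. B. Saff, *Finite sequences of orthogonal polynomials connected by a Jacobi matrix*, Linear Algebra Appl. 75 (1986) 43.

[15] N. I. Akhiezer, *The Classical Moment Problem*, Oliver & Boyd (1965), Chapter 2.

[16] R. Carmona, *One-dimensional Schrödinger operators with random or deterministic potentials: New spectral types*, J. Funct. Anal. 51 (1983) 229.

[17] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B 44 (1981) 9.

[18] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley (1986).

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press (2013), Theorem 3.1.
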